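# Stable Sketched Subspace Clustering with r + 1 Rows

Claude

*Autonomous unpublished manuscript*

***Abstract*— Pimentel-Alarcón, Balzano and Nowak proved that $r+1$ generic rows reveal which columns of a noiseless data matrix lie in a common $r$-dimensional subspace. We show that the same number of rows also reveals, for arbitrary data, which columns lie *near* a common subspace. With $\ell\ge r+1$ rows, the fitting error of every set of columns is preserved up to a factor $O(\eta^{-2(r+1)/(\ell-r)})$ after setting aside a fraction $\eta$ of the data. No data-independent sketch has a better exponent. With nothing set aside, $r+1$ rows still preserve the optimal cost of fitting $K$ subspaces, up to a factor independent of the number and dimension of the columns. Preserving the cost of every clustering in this sense is harder: for $K\ge r+2$ it takes exactly $r(r+1)$ rows, and we determine the order of the distortion for every smaller number of rows.**

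## I. Introduction

Subspace clustering groups the $n$ columns of a matrix $\mathbf X$ into $K$ sets, each well described by an $r$-dimensional subspace [2]. When the columns are long, one would like to work with a sketch, that is, with a few linear combinations of the rows.

Pimentel-Alarcón, Balzano and Nowak [1] found the smallest possible sketch for data drawn generically from a union of subspaces. Their main theorem concerns $r+1$ rows of a generic rotation of $\mathbf X$. It states that, almost surely, a set of columns has rank at most $r$ exactly when its sketch does. The statement is about exact rank, so it gives no information once noise is added.

Later guarantees under noise need more rows or a model for the data. Heckel, Tschannen and Bölcskei [3] and Wang, Wang and Singh [4] analyze particular algorithms for separated subspaces. Reboredo et al. [5] treat the low-noise classification of Gaussian classes with known distributions.

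For arbitrary data, the known results preserve costs within $1\pm\varepsilon$ using larger sketches. Kerber and Raghvendra [6] handle every set of columns with $\tilde O(r^2\log n/\varepsilon^3)$ rows. The results of Cohen et al. [7] handle every clustering with $O(Kr/\varepsilon^2)$ rows. Makarychev, Makarychev and Razenshteyn [8] treat $K$-means. Charikar and Waingarten [9] preserve the optimal cost for one subspace or for several lines. They explain that their method stops there because higher-dimensional flats have no small coresets [10]. None of these results on arbitrary data applies at $r+1$ rows.

In this paper we prove a stable form of the theorem of [1]. It uses the same $r+1$ rows, assumes nothing about the data, and has constants that do not depend on the size of $\mathbf X$. We also identify exactly where such stability ends.

### Organization of the paper

Section II gives the model and the results. Section III discusses their scope and the origin of the tools. Section IV contains the proofs. The results are theoretical, and we report no experiments.

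## II. Model and main results

Fix integers $r,K\ge1$ and $\ell\ge r+1$, and put $m:=\ell-r$. Let $\mathbf X$ be any $d\times n$ real matrix. Our only assumption concerns the sketch $\mathbf{GX}$.

**A** The $\ell\times d$ matrix $\mathbf G$ has independent $N(0,1/\ell)$ entries and is independent of $\mathbf X$.

Section III explains how to use rows of a rotation instead. For $C\subset[n]$, we write $\mathbf X_C$ for the submatrix of *columns* in $C$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf P_V$ is the orthogonal projector onto $V$.

**Definition 1.** *The* residual *of a matrix $\mathbf Y$ with columns $y_j$ is*
$$\rho(\mathbf Y):=\min_{\dim S\le r}\sum_j\operatorname{dist}(y_j,S)^2=\sum_{i>r}\sigma_i(\mathbf Y)^2 .$$
*A* clustering *$\mathcal P$ is a partition of $[n]$ into at most $K$ sets. We put*
$$\operatorname{cost}(\mathbf Y,\mathcal P):=\sum_{C\in\mathcal P}\rho(\mathbf Y_C),\qquad \operatorname{opt}(\mathbf Y):=\min_{\mathcal P}\operatorname{cost}(\mathbf Y,\mathcal P).$$

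In these terms, the theorem of [1] says that the sketch preserves whether each residual is zero. With $r$ rows or fewer all sketched residuals vanish, so $r+1$ rows are necessary for every guarantee below. The next example shows the obstacle to preserving the size of the residuals.

**Example 1.** *Let $r=2$, and let the columns be equally spaced on the unit circles of three mutually orthogonal planes in $\mathbb R^6$. A sketch with at most five rows annihilates a nonzero vector $y_1+y_2+y_3$, with $y_i$ in the $i$-th plane. From each plane choose a column closest in direction to $y_i$. These three columns are orthonormal, so their residual is $1$. The residual of their sketch tends to $0$ as $n$ grows.*

The misleading sets in this example are rare. Our first lemma shows that rare misleading sets can affect only a few columns.

**Lemma 1.** *Let $\mathbf Y$ and $\mathbf Z$ have $n$ columns each, and let $\lambda,h>0$. Call a set $T$ of $r+1$ indices* bad *if $\|\mathbf Zc\|>\lambda\|\mathbf Yc\|$ for some $c$ supported on $T$. If at most $b$ sets are bad, then every $C\subset[n]$ has a subset $C'$ with*
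$$|C\setminus C'|\le h+2(r+1)\,b\,(r/h)^r,\qquad \rho(\mathbf Z_{C'})\le2(r+1)\lambda^2\rho(\mathbf Y_C).$$

This leads to the stable form of the theorem of [1].

**Theorem 1.** *Let **A** hold and let $\eta,\delta\in(0,1)$. Put $\beta:=\delta(\eta/16)^{r+1}$ and*
$$D_1:=2(r+1)\Big(\frac{e\ell}{m}\Big)^2\beta^{-2/m},\qquad D_2:=2(r+1)\Big(2+\sqrt{\tfrac{2}{\ell}\log\tfrac1\beta}\Big)^2 .$$
*With probability at least $1-\delta$, every $C\subset[n]$ has a subset $C'$ such that*
$$|C\setminus C'|\le\eta n,\qquad \rho(\mathbf X_{C'})\le D_1\,\rho(\mathbf{GX}_C),\qquad \rho(\mathbf{GX}_{C'})\le D_2\,\rho(\mathbf X_C).\tag{1}$$

If $\eta<1/n$, then $C'=C$. Letting $\delta\to0$ then recovers the conclusion of [1] for every matrix $\mathbf X$. For fixed $\eta$, the constants do not depend on $n$, on $d$, or on any angle or scale in the data.

**Remark 1.** *Theorem 1 gives a guarantee for clustering the sketch. Write $\mathbf X=\mathbf L+\mathbf E$, where $\mathbf L$ has its columns in $K$ subspaces of dimension $r$ and $\mathbf E$ is arbitrary noise, both independent of $\mathbf G$. By Markov's inequality, with probability at least $1-\delta$,*
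$$\operatorname{opt}(\mathbf{GX})\le\|\mathbf{GE}\|_F^2\le\|\mathbf E\|_F^2/\delta.\tag{2}$$
*Apply Theorem 1, with $\eta/K$ in place of $\eta$, to the clusters of any optimal clustering of $\mathbf{GX}$. With probability at least $1-2\delta$, after deleting at most $\eta n$ columns, this clustering has cost at most $D_1\|\mathbf E\|_F^2/\delta$ on the original data.*

A few deleted columns could carry most of the cost, so Theorem 1 does not control $\operatorname{opt}(\mathbf X)$ uniformly in $n$. For that we merge good clusterings of many different sketches into one clustering of $\mathbf X$. The following lemma lets us do so without increasing the number of clusters.

**Lemma 2.** *For all integers $t\ge q\ge1$ there are $N=N(q,t)$ and $A_q$ with the following property. Given unit vectors $f_1,\dots,f_N\in\mathbb R^q$, there are a set $J$ of $t$ indices and a unit vector $f$ such that, for **every** $I\subset J$ with $|I|=q$,*
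$$f=\sum_{i\in I}\alpha_if_i\quad\text{for some }\alpha\text{ with }\|\alpha\|\le A_q .$$

The bound on $\alpha$ holds however ill-conditioned the vectors are.

**Theorem 2.** *Let **A** hold and let $\delta\in(0,1)$. There is a constant $D$, depending only on $r,K,\ell,\delta$, such that with probability at least $1-\delta$,*
$$\operatorname{opt}(\mathbf X)/D\le\operatorname{opt}(\mathbf{GX})\le D\operatorname{opt}(\mathbf X).$$
*In particular, this holds with $\ell=r+1$ rows.*

We now turn to necessary conditions. An *oblivious sketch* is a random $\ell\times d$ matrix $\boldsymbol\Pi$ independent of the data. Its distribution may depend on all the parameters, including $n$ and $\eta$. When the columns are divided into $r+1$ groups, a *transversal* consists of one column from each group.

**Lemma 3.** *Let $p:=\lfloor\ell/(r+1)\rfloor+1$ and $d\ge(r+1)p$. There are $A$ and $N_0$, depending only on $r$ and $\ell$, with the following property. For every oblivious sketch $\boldsymbol\Pi$ and every $N\ge N_0$, there is a matrix $\mathbf X$ made of $r+1$ groups of $N$ nonzero columns, lying in mutually orthogonal $p$-dimensional subspaces, such that with probability at least $3/4$ some transversals $T,T'$ satisfy*
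$$\frac{\rho(\boldsymbol\Pi\mathbf X_T)}{\rho(\mathbf X_T)}\le A\,N^{-2(r+1)/m}\,\frac{\rho(\boldsymbol\Pi\mathbf X_{T'})}{\rho(\mathbf X_{T'})}.$$

Let $\Delta$ be the infimum of the numbers $D$ for which some oblivious sketch satisfies, for each $\mathbf X\in\mathbb R^{d\times n}$ with probability at least $1/2$,
$$\operatorname{cost}(\mathbf X,\mathcal P)\le\operatorname{cost}(\boldsymbol\Pi\mathbf X,\mathcal P)\le D\operatorname{cost}(\mathbf X,\mathcal P)\quad\text{for all }\mathcal P .$$

**Theorem 3.** *Let $d\ge\ell+r+1$.*

*(a) There are $c,\eta_0>0$, depending only on $r$ and $\ell$, such that the following holds for $\eta<\eta_0$. If an oblivious sketch satisfies the conclusion of Theorem 1 for every $\mathbf X$ with probability at least $1/2$, with some constants $D_1,D_2$, then*
$$D_1D_2\ge c\,\eta^{-2(r+1)/(\ell-r)} .$$

*(b) Let $K\ge r+2$. As $n\to\infty$, with constants depending only on $r,K,\ell$,*
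$$\Delta=\begin{cases}\Theta\big(n^{2(r+1)/(\ell-r)}\big)&\text{if } r+1\le\ell<r(r+1),\\[2pt] \Theta(1)&\text{if }\ell\ge r(r+1).\end{cases}$$
*A scalar multiple of $\mathbf G$ attains both rates.*

Since $D_2$ in Theorem 1 is only logarithmic in $1/\eta$, part (a) shows that the exponent there is optimal for every $\ell$. Part (b) shows an abrupt transition. For $r\ge2$, the distortion is of order $n^{2/(r-1)}$ with $r(r+1)-1$ rows, and one more row makes it bounded.

## III. About ρ and other guarantees

**Rotations.** For $d\ge\ell$, write $\mathbf G=\mathbf H\boldsymbol\Gamma$ with $\mathbf H=(\mathbf{GG}^{\mathsf T})^{1/2}$. Then $\boldsymbol\Gamma$ is distributed as $\ell$ rows of a uniformly random orthogonal matrix. With probability $1-\delta$, the singular values of $\sqrt{\ell/d}\,\mathbf H$ lie between two positive constants depending only on $\ell$ and $\delta$. Our upper bounds therefore hold for $\sqrt{d/\ell}\,\boldsymbol\Gamma$, with other constants. The probability-one statement extends to any absolutely continuous law for the rotation.

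**Scope.** The results of [6]–[9] have distortion close to $1$, and ours do not imply them. We determine the exact number of rows at which the distortion becomes bounded. As in [1], the results are information-theoretic and give no fast algorithm for clustering the sketch. The constant in Theorem 2, which is also used in the second case of Theorem 3(b), comes from Ramsey's theorem and is very large. Theorem 2 concerns the optimal value, and does not say that an optimal clustering of the sketch is good on all columns. We do not determine the threshold in Theorem 3(b) for $K\le r+1$.

**Tools.** Tolerating a sparse family of distorted pairs is an idea of [8]. Lemma 1 does this for $(r+1)$-tuples. It combines the reweighting of Cohen et al. [12] with the volume sampling identity of [13], [14], and we reprove both in the form needed. The exponent in Theorem 1 is an analogue of the classical $n^{2/\ell}$ distortion of distances in fixed dimension [11]. Lemma 2 is in the spirit of Ramsey-type normal forms for vector sequences [15] and of non-archimedean convexity [16], but it uses no result from those works.

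## IV. Proofs

Padding $\mathbf X$ with zero rows changes nothing, so in the upper bounds we may take $d$ as large as needed. We use two standard Gaussian estimates. For a fixed subspace $W$ of dimension at most $r+1$, and $a,u>0$,
$$\mathsf P\big(\sigma_{\min}(\mathbf G|_W)<a\big)\le(e\ell a/m)^m,\qquad \mathsf P\big(\|\mathbf G|_W\|>2+u\big)\le e^{-\ell u^2/2}.\tag{3}$$
See [17, Proposition A.3] and [18, Theorem II.13].

Deleting rows or columns cannot increase $\rho$. Also, $\sqrt{\operatorname{cost}(\cdot,\mathcal P)}$ and $\sqrt{\operatorname{opt}(\cdot)}$ are Frobenius distances to fixed sets of matrices, so they are $1$-Lipschitz.

### Proof of Lemma 1

If $|C|\le h$, take $C'=\emptyset$. If $|C|\le r$, take $C'=C$. Otherwise put $\kappa:=r/h>r/|C|$ and fix $\epsilon>0$. Choose $\mathbf U$ and $\mathbf V\in\mathbb R^{C\times r}$ with
$$\|\mathbf Y_C-\mathbf{UV}^{\mathsf T}\|_F^2\le\rho(\mathbf Y_C)+\epsilon .$$
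By a small perturbation, we may assume that all $r\times r$ minors of $\mathbf V$ are nonzero. Let $v_j$ denote its rows.

*Reweighting.* On $[0,\infty)^C$ consider
$$F(t):=\log\det\Big(\sum_je^{-t_j}v_jv_j^{\mathsf T}\Big)+\kappa\sum_jt_j .$$
Expand the determinant by Cauchy–Binet and keep the term given by the $r$ smallest $t_j$. This shows $F(t)\ge(\kappa-r/|C|)\sum_jt_j-O(1)$, so $F$ has a minimizer $t$.

Let $\mathbf W:=\operatorname{diag}(e^{-t_j/2})$, and let $\mathbf Q$ be an orthonormal basis of the column space of $\mathbf{WV}$. Let $\tau_j$ be the squared norm of row $j$ of $\mathbf Q$. Then $\partial F/\partial t_j=\kappa-\tau_j$. Hence $\tau_j\le\kappa$ for all $j$, with equality when $t_j>0$. Since $\sum_j\tau_j=r$, at most $h$ indices have $t_j>0$. Moreover,
$$\|\mathbf Y_C\mathbf W(\mathbf I-\mathbf{QQ}^{\mathsf T})\|_F^2\le\|(\mathbf Y_C-\mathbf{UV}^{\mathsf T})\mathbf W\|_F^2\le\rho(\mathbf Y_C)+\epsilon.\tag{4}$$

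*Choosing a basis.* For $B\subset C$ with $|B|=r$, let $\pi(B)$ be the squared minor of $\mathbf Q$ on the rows $B$. These numbers sum to $1$, and Hadamard's inequality gives $\pi(B)\le\kappa^r$. For $j\in C\setminus B$, let $c_{B,j}$ be the vector supported on $B\cup\{j\}$ whose $j$-th entry is $1$ and which satisfies $\mathbf Q^{\mathsf T}c_{B,j}=0$.

For $y\in\mathbb R^C$, the squared minor of $[\mathbf Q\ y]$ on the rows $B\cup\{j\}$ equals $\pi(B)\langle y,c_{B,j}\rangle^2$. Each set of $r+1$ rows arises in $r+1$ ways, so Cauchy–Binet gives
$$\sum_B\pi(B)\sum_{j\in C\setminus B}\langle y,c_{B,j}\rangle^2=(r+1)\|(\mathbf I-\mathbf{QQ}^{\mathsf T})y\|^2 .$$

Draw $B$ from $\pi$. Apply this identity to the rows of $\mathbf Y_C\mathbf W$ and use (4) to get
$$\mathsf E\sum_{j\in C\setminus B}\|\mathbf Y_C\mathbf Wc_{B,j}\|^2\le(r+1)(\rho(\mathbf Y_C)+\epsilon).$$
The expected number of $j$ for which $B\cup\{j\}$ is bad is at most $(r+1)b\kappa^r$. Fix a set $B$ for which both quantities are at most twice their expectations.

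Remove from $C$ each $j$ for which $t_j>0$ or $B\cup\{j\}$ is bad. The remaining set $C'$ has the required size. For $j\in C'\setminus B$,
$$\operatorname{dist}(z_j,\operatorname{span}\mathbf Z_B)\le\|\mathbf Z_C\mathbf Wc_{B,j}\|\le\lambda\|\mathbf Y_C\mathbf Wc_{B,j}\| .$$
Thus $\rho(\mathbf Z_{C'})\le2(r+1)\lambda^2(\rho(\mathbf Y_C)+\epsilon)$. There are finitely many possible sets $C'$, so one of them works along a sequence $\epsilon\to0$. □

### Proof of Theorem 1

Put $\lambda_1:=(e\ell/m)\beta^{-1/m}$ and $\lambda_2:=2+\sqrt{(2/\ell)\log(1/\beta)}$. Call a set $T$ of $r+1$ columns *distorted* if $\mathbf G$, restricted to their span, has a singular value outside $[1/\lambda_1,\lambda_2]$. By (3), each $T$ is distorted with probability at most $2\beta$. So with probability at least $1-\delta$, the number of distorted sets is at most
$$b:=\frac{2\beta\,n^{r+1}}{\delta\,(r+1)!}.$$

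Take $h:=\eta n/4$. Since $r^r/r!\le e^r$,
$$2(r+1)\,b\,(r/h)^r\le4n(\eta/16)^{r+1}(4e/\eta)^r\le\eta n/4 .$$
Apply Lemma 1 with $(\mathbf Y,\mathbf Z,\lambda)=(\mathbf{GX},\mathbf X,\lambda_1)$, and again with $(\mathbf X,\mathbf{GX},\lambda_2)$. Each application removes at most $\eta n/2$ elements of $C$. The intersection of the two subsets satisfies (1). □

### Proof of Lemma 2

By compactness, the conclusion is preserved under limits of the $f_i$. We may therefore assume that every $q$ of them are linearly independent.

For $c\in\mathbb R^{q+1}$ with $\|c\|_\infty=1$, let $\mathbf M(c)$ be the $(2q+1)\times(q+1)$ matrix whose $h$-th column contains $c$ in rows $h,\dots,h+q$ and zeros elsewhere. It represents multiplication by a nonzero polynomial, so it is injective. By compactness, $\sigma_{\min}(\mathbf M(c))\ge2\mu$ for some $\mu=\mu(q)>0$. Partition $\{\|c\|_\infty=1\}$ into finitely many cells of Euclidean diameter at most $\mu/\sqrt{q+1}$.

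*Coloring.* To each tuple $i_1<\dots<i_{q+1}$ assign a linear relation $\sum_hc_hf_{i_h}=0$ with $\|c\|_\infty=1$. Its partial sums begin and end at $0$, and one increment has norm $1$. Hence some $u\in\{1,\dots,q\}$ satisfies
$$\Big\|\sum_{h\le u}c_hf_{i_h}\Big\|\ge\frac12 .$$
Color the tuple by such a $u$ and by the cell of $c$. For $N$ large, Ramsey's theorem gives $t+q+1$ indices all of whose $(q+1)$-tuples have the same color.

Let $J_-$ be the first $u$ of these indices, $J_+$ the last $q+1-u$, and $J$ the $t$ indices in between. Let $c$ be the relation assigned to $J_-\cup J_+$, and let $g$ be its partial sum over $J_-$. Then $\|g\|\ge1/2$. Put $f:=g/\|g\|$.

*Representing $f$.* Let $I\subset J$ have $q$ elements. List the $2q+1$ vectors indexed by $J_-,I,J_+$ in order. Their linear relations form a space of dimension $q+1$.

The list has $q+1$ windows of $q+1$ consecutive vectors. Place the relations assigned to these windows, padded with zeros, in the columns of a matrix $\mathbf M$. All of them lie in the cell of $c$, so $\|\mathbf M-\mathbf M(c)\|_F\le\mu$ and $\sigma_{\min}(\mathbf M)\ge\mu$. The columns of $\mathbf M$ are therefore a basis of the relations. In particular, $c$ padded with zeros on $I$ equals $\mathbf M\gamma$ for some $\gamma$ with $\|\gamma\|\le\sqrt{q+1}/\mu$.

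Obtain $\gamma'$ from $\gamma$ by setting all but its first $u$ entries to zero. The first $u$ windows miss $J_+$, and the other windows miss $J_-$. Hence $\mathbf M\gamma'$ is a relation that agrees with $c$ on $J_-$ and vanishes on $J_+$. This means
$$g=-\sum_{i\in I}(\mathbf M\gamma')_i\,f_i .$$
Since $\|\mathbf M\|\le q+1$, the lemma holds with $A_q=2(q+1)^{3/2}/\mu$. □

### Proof of Theorem 2

The upper bound is (2), applied to an optimal decomposition $\mathbf X=\mathbf L+\mathbf E$. For the lower bound we may delete rows and rescale, so assume $\ell=r+1$. Constants below depend only on $r,K,\delta$. The total failure probability will be at most $4\delta$, which suffices.

**Step 1: the sketch controls the tail of the spectrum.** We show that there are constants $q\ge r+1$ and $D'$ such that, with probability at least $1-\delta$,
$$\tau:=\sum_{i>q}\sigma_i(\mathbf X)^2\le D'\operatorname{opt}(\mathbf{GX}).\tag{5}$$

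Put $\beta:=\frac\delta2(2K)^{-(r+1)}$, $q:=\lceil2r(r+1)/\beta\rceil$ and $a_0:=\beta/(e(r+1))$. Assume $\tau>0$. Let $\mathbf A$ be the contraction of $\mathbb R^d$ that multiplies the $i$-th left singular vector of $\mathbf X$ by $\sigma_q/\sigma_i$ for $i\le q$, and fixes the orthogonal complement of these vectors. Then $\|\mathbf{AX}\|=\sigma_q$ and $\|\mathbf{AX}\|_F^2=q\sigma_q^2+\tau$.

Ignoring zero columns, define
$$w_j:=\|\mathbf Ax_j\|^2/\|\mathbf{AX}\|_F^2,\qquad y_j:=x_j/\|\mathbf Ax_j\| .$$
For independent indices $i,j$ drawn from $w$,
$$\mathsf E\langle\mathbf Ay_i,\mathbf Ay_j\rangle^2=\frac{\|(\mathbf{AX})^{\mathsf T}\mathbf{AX}\|_F^2}{\|\mathbf{AX}\|_F^4}\le\frac1q .$$

Let $T$ be a tuple of $r+1$ independent draws from $w$. The Gram matrix of $\mathbf{AY}_T$ has unit diagonal. By Markov's inequality, it is within $3/4$ of the identity in Frobenius norm with probability at least $1-\beta$. In that case $\sigma_{r+1}(\mathbf Y_T)\ge\sigma_{r+1}(\mathbf{AY}_T)\ge1/2$.

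Call $T$ *flat* if $\sigma_{r+1}(\mathbf{GY}_T)<a_0/2$. By (3), this has probability at most $2\beta$ over $T$ and $\mathbf G$. So with probability at least $1-\delta$ over $\mathbf G$, the flat tuples have measure less than $(2K)^{-(r+1)}$.

Fix such a $\mathbf G$ and put $h:=a_0/(2\sqrt{r+1})$. Let $S$ be a subspace of dimension at most $r$. Any tuple of indices with $\operatorname{dist}(\mathbf Gy_j,S)<h$ is flat, so these indices have $w$-mass less than $1/(2K)$. Thus any $K$ such subspaces leave half of the mass at distance at least $h$. It follows that
$$\operatorname{opt}(\mathbf{GX})\ge h^2\|\mathbf{AX}\|_F^2/2\ge h^2\tau/2,$$
which proves (5).

**Step 2: data in $\mathbb R^q$.** Suppose now that the columns of $\mathbf X$ lie in $\mathbb R^q$. Let $\theta$ be the least number for which the event $\mathcal B:=\{\operatorname{opt}(\mathbf{GX})\le\theta\}$ has probability at least $\delta$. Then $\operatorname{opt}(\mathbf{GX})\ge\theta$ with probability at least $1-\delta$. We will show that $\operatorname{opt}(\mathbf X)\le D''\theta$ for a constant $D''$.

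*Choosing sketches.* Put $s:=q(r+1)$. Let $N$ be an integer, fixed below in terms of $q,r,K$. We claim that there are constants $a,b>0$ and matrices $\mathbf G_1,\dots,\mathbf G_N\in\mathcal B$ of norm at most $b$ with the following property:

(∗) For every $(r+1)$-dimensional $W\subset\mathbb R^q$, all but at most $s$ indices $i$ satisfy $\sigma_{\min}(\mathbf G_i|_W)\ge a$.

Choose $b$ with $\mathsf P(\|\mathbf G\|>b)\le\delta/2$. Draw the $\mathbf G_i$ independently from the law of $\mathbf G$ conditioned on $\mathcal B\cap\{\|\mathbf G\|\le b\}$. For $a\le b$, the $q\times(r+1)$ matrices with orthonormal columns have an $(a/b)$-net, in operator norm, of size at most $(3b/a)^s$. For each $\mathbf F$ in the net, (3) gives
$$\mathsf P\big(\sigma_{\min}(\mathbf G_i\mathbf F)<2a\big)\le4e(r+1)a/\delta .$$
The probability that this happens for $s+1$ indices and a common $\mathbf F$ is at most
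$$(3b/a)^s\,\big(4e(r+1)Na/\delta\big)^{s+1}.$$
This is less than $1$ for a small enough constant $a$. Approximating an orthonormal basis of $W$ by a member of the net gives (∗).

Each $\mathbf G_i\mathbf X$ is fitted with cost at most $\theta$ by $K$ hyperplanes of $\mathbb R^{r+1}$. Let $\nu_{ik}$ be their unit normals, and put $f_{ik}:=\mathbf G_i^{\mathsf T}\nu_{ik}$. Then $\|f_{ik}\|\le b$ and
$$\sum_{j=1}^n\sum_{i=1}^N\min_k\langle f_{ik},x_j\rangle^2\le N\theta.\tag{6}$$

*Merging.* We construct $J\subset[N]$ with $|J|\ge Kq$, subspaces $V_1,\dots,V_K$ of dimension $q-r$, and a constant $R$ such that
$$\|\mathbf P_{V_k}x\|^2\le R\sum_{i\in I}\langle f_{ik},x\rangle^2\quad\text{for all }k,\ x\in\mathbb R^q,\ I\subset J\text{ with }|I|=q.\tag{7}$$

Start with $J=[N]$ and all $V_k=\{0\}$, so that (7) holds. Suppose some $V_k$ has dimension less than $q-r$. Choose an $(r+1)$-dimensional $W\subset V_k^\perp$, and remove from $J$ the at most $s$ exceptional indices in (∗). For the remaining $i$, the map $\mathbf G_i|_W$ is square with least singular value at least $a$. Hence $g_i:=\mathbf P_{V_k^\perp}f_{ik}$ satisfies
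$$\|g_i\|\ge\|\mathbf P_W\mathbf G_i^{\mathsf T}\nu_{ik}\|\ge a .$$

Apply Lemma 2 to the vectors $g_i/\|g_i\|$, and replace $J$ by the subset it provides. The resulting unit vector $f$ lies in $V_k^\perp$. For every $I\subset J$ with $|I|=q$,
$$\langle f,x\rangle^2\le\frac{A_q^2}{a^2}\sum_{i\in I}\langle g_i,x\rangle^2\le\frac{2A_q^2}{a^2}\Big(\sum_{i\in I}\langle f_{ik},x\rangle^2+qb^2\|\mathbf P_{V_k}x\|^2\Big).$$
So (7) holds for $V_k+\operatorname{span}f$, with a larger constant $R$. It persists for the other subspaces because $J$ has only shrunk.

The construction ends after $K(q-r)$ steps. The size of $J$ needed at each step is determined by $s$ and the function $N(q,\cdot)$ of Lemma 2, and does not involve $a$. We can therefore fix $N$, before choosing $a$, so that at least $Kq$ indices survive.

*Assigning the columns.* Fix a column $x_j$. Each $i\in J$ selects a label $k$ minimizing $\langle f_{ik},x_j\rangle^2$. Some label is selected at least $q$ times, and (7) then gives
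$$\min_k\operatorname{dist}(x_j,V_k^\perp)^2\le R\sum_{i=1}^N\min_k\langle f_{ik},x_j\rangle^2 .$$
Each $V_k^\perp$ has dimension $r$. Summing over $j$ and using (6) yields $\operatorname{opt}(\mathbf X)\le RN\theta$.

**Step 3: general data.** Write $\mathbf X=\mathbf X_1+\mathbf X_2$, where $\mathbf X_1$ is a best rank-$q$ approximation. Then $\|\mathbf X_2\|_F^2=\tau$, and $\|\mathbf{GX}_2\|_F^2\le\tau/\delta$ with probability at least $1-\delta$. By rotation invariance, Step 2 applies to $\mathbf X_1$. The Lipschitz property gives
$$\sqrt{\operatorname{opt}(\mathbf X)}\le\sqrt{D''\operatorname{opt}(\mathbf{GX}_1)}+\sqrt\tau\le\sqrt{D''}\Big(\sqrt{\operatorname{opt}(\mathbf{GX})}+\sqrt{\tau/\delta}\Big)+\sqrt\tau .$$
Now (5) completes the proof. □

### Proof of Lemma 3

We construct $\mathbf X$ at random, independently of $\boldsymbol\Pi$. Averaging then gives a fixed $\mathbf X$.

Put $M:=(r+1)p$ and $z:=M-\ell-1\ge0$, so that $(r+1)(p-1)=z+m$. Work in the first $M$ coordinates, divided into $r+1$ blocks of length $p$. For $\xi=(\xi_0,\dots,\xi_r)\in(\mathbb R^{p-1})^{r+1}$, let $\mathbf B(\xi)$ be the $M\times(r+1)$ matrix whose $i$-th column is $(1,\xi_i)$ in block $i$ and zero elsewhere. Its columns are orthogonal, so $\rho(\mathbf B(\xi))\ge1$.

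For group $i$, draw $N$ such columns with independent standard Gaussian $\xi_i$. Then multiply all columns by one uniformly random $M\times M$ orthogonal matrix. Take a singular value decomposition of the first $M$ columns of $\boldsymbol\Pi$. Up to an isometry, the sketch of a transversal with parameter $\xi$ is $\boldsymbol\Sigma\mathbf O\mathbf B(\xi)$. Here $\boldsymbol\Sigma=\operatorname{diag}(s_1\ge\dots\ge s_\ell\ge0)$, and $\mathbf O$ is a uniformly random $\ell\times M$ matrix with orthonormal rows, independent of $\boldsymbol\Sigma$ and of the parameters.

*The transversal $T'$.* Take the first column of each group. The top $r+1$ rows of $\mathbf{OB}(\xi)$ form an almost surely invertible matrix, and the joint law of $(\mathbf O,\xi)$ depends only on $r$ and $\ell$. So for some $c_0>0$, with probability at least $7/8$,
$$\rho(\boldsymbol\Pi\mathbf X_{T'})/\rho(\mathbf X_{T'})\ge c_0s_{r+1}^2.\tag{8}$$

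*The transversal $T$.* Let $\mathcal E(H,N)$ be the following event: for some transversal, with parameter $\xi$, there is a unit vector $v$ such that $\mathbf{OB}(\xi)v$ has its first $r$ entries zero and has norm at most $HN^{-(r+1)/m}$. On this event,
$$\rho(\boldsymbol\Pi\mathbf X_T)/\rho(\mathbf X_T)\le H^2N^{-2(r+1)/m}s_{r+1}^2 .$$
In view of (8), it suffices to find $H$ such that $\mathcal E(H,N)$ has probability at least $7/8$ for all large $N$. By Fatou's lemma and dominated convergence, this follows if, for almost every $\mathbf O$,
$$\lim_{H\to\infty}\ \liminf_{N\to\infty}\ \mathsf P\big(\mathcal E(H,N)\mid\mathbf O\big)=1.\tag{9}$$

*The dependent parameters.* Generate $\ker\mathbf O$ as the span of independent standard Gaussian vectors $y,y^1,\dots,y^z$. Let $\phi$ be the map that divides each block by its first entry and then drops that entry. Almost surely, the derivative $d\phi_y$ is defined and maps onto $\mathbb R^{z+m}$. Its kernel is the column space of $\mathbf B(\xi^0)$, where $\xi^0:=\phi(y)$.

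Given $y$, the vectors $d\phi_y(y^1),\dots,d\phi_y(y^z)$ are independent nondegenerate Gaussians. So almost surely all $z\times z$ minors of the matrix they form are nonzero. Let $Z$ be the image of a small closed ball around $0\in\mathbb R^z$ under $w\mapsto\phi(y+\sum_aw_ay^a)$. By the inverse function theorem, the projection of $Z$ onto any $z$ coordinates is bi-Lipschitz, and its image has nonempty interior. If $z=0$, then $Z=\{\xi^0\}$.

For $\xi\in Z$, the column space of $\mathbf B(\xi)$ meets $\ker\mathbf O$ nontrivially, so $\mathbf{OB}(\xi)$ has rank at most $r$. At $\xi^0$ this intersection is exactly $\operatorname{span}y$, so the rank equals $r$. Given the vectors spanning its kernel, $\mathbf O$ is invariant in law under left rotations. Hence the top $r$ rows of $\mathbf{OB}(\xi^0)$ almost surely have rank $r$.

Near $\xi^0$, let $v(\xi)$ be a smooth unit vector spanning the kernel of these $r$ rows. Shrinking $Z$ if necessary, the smooth function $\mathbf{OB}(\xi)v(\xi)$ vanishes on $Z$. Its norm is therefore $O(t)$ on the $t$-neighborhood $Z_t$ of $Z$, for small $t$. Here and in the next step, constants may depend on $\mathbf O$ and $Z$.

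*Counting.* The Gaussian measure of $Z_t$ is $\Omega(t^m)$. Two points of $Z_t$ that agree in $z$ coordinates are within $O(t)$ of each other. So if all but $u$ of the blocks $\xi_i$ are fixed, the conditional probability of $Z_t$ is
$$O\big(t^{\min\{m,\,u(p-1)\}}\big)=O\big(t^{um/(r+1)}\big),$$
where we used $p-1\ge m/(r+1)$.

Fix $\Lambda\ge1$ and define $t$ by $N^{r+1}t^m=\Lambda$. Let $S$ count the transversals with parameter in $Z_t$. For large $N$ we have $\mathsf ES=\Omega(\Lambda)$. Disjoint transversals are independent. Grouping the other pairs by the number $u\le r$ of positions where they differ gives
$$\operatorname{Var}S\le\mathsf ES\cdot O\Big(\sum_{u=0}^rN^ut^{um/(r+1)}\Big)=\mathsf ES\cdot O\big(\Lambda^{r/(r+1)}\big).$$
By Chebyshev's inequality, $\mathsf P(S=0)=O(\Lambda^{-1/(r+1)})$. If $S>0$, then $\mathcal E(H,N)$ holds with $H=O(\Lambda^{1/m})$. Letting $\Lambda\to\infty$ proves (9). □

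### Proof of Theorem 3

Since $(r+1)p\le\ell+r+1\le d$, Lemma 3 applies. Its event has probability at least $3/4$, so it meets every event of probability at least $1/2$.

**(a)** Take $N:=\lfloor1/(2(r+1)\eta)\rfloor$, which is at least $N_0$ for small $\eta$. The matrix of Lemma 3 has $\eta n<1$, so $C'=C$ in (1). Taking $C=T$ and $C=T'$ gives $1/D_1\le AN^{-2(r+1)/m}D_2$, as required.

**(b), lower bound.** Clearly $\Delta\ge1$ for $n>r$. Suppose $\ell<r(r+1)$, so that $p\le r$. Use Lemma 3 with $N:=\lfloor n/(r+1)\rfloor$, and add zero columns to reach $n$.

Given a transversal $T$, make $T$ one cluster and make the rest of each group another, placing the zero columns anywhere. This uses $r+2\le K$ clusters. All clusters except the one containing $T$ have rank at most $r$. So the clustering has cost $\rho(\mathbf X_T)$ on the data and $\rho(\boldsymbol\Pi\mathbf X_T)$ on the sketch. Comparing $T$ with $T'$ gives $\Delta\ge N^{2(r+1)/m}/A$.

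**(b), upper bounds.** Write $\lesssim$ for inequalities up to constants depending on $r,K,\ell$. We choose the constants so that all events below hold together with probability at least $1/2$.

Let $\mathbf X=\mathbf L+\mathbf E$ be an optimal decomposition, so that $\|\mathbf E\|_F^2=\operatorname{opt}(\mathbf X)$. By (2), $\|\mathbf{GE}\|_F\lesssim\|\mathbf E\|_F$. Any $r+1$ columns of $\mathbf L$ lie in one of at most $K^{r+1}$ fixed subspaces, each of dimension at most $r(r+1)$. With the required probability, $\mathbf G$ has bounded norm on all of these subspaces.

Lemma 1 with $b=0$ and $h=1/2$ then gives $\operatorname{cost}(\mathbf{GL},\mathcal P)\lesssim\operatorname{cost}(\mathbf L,\mathcal P)$ for all $\mathcal P$. By the Lipschitz property,
$$\operatorname{cost}(\mathbf{GX},\mathcal P)\lesssim\operatorname{cost}(\mathbf L,\mathcal P)+\|\mathbf E\|_F^2\lesssim\operatorname{cost}(\mathbf X,\mathcal P).\tag{10}$$
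Theorem 1 with $\eta=1/(2n)$ gives
$$\operatorname{cost}(\mathbf X,\mathcal P)\lesssim n^{2(r+1)/m}\operatorname{cost}(\mathbf{GX},\mathcal P).$$
Together with (10), and after rescaling $\mathbf G$, this proves the first case.

Now let $\ell\ge r(r+1)$. Then $\mathbf G$ is almost surely injective on each of the fixed subspaces above. The law of its least singular value there depends only on $\ell$ and the dimension of the subspace. So with the required probability, all these singular values exceed a positive constant. Lemma 1 now gives $\operatorname{cost}(\mathbf L,\mathcal P)\lesssim\operatorname{cost}(\mathbf{GL},\mathcal P)$ for all $\mathcal P$. Therefore
$$\operatorname{cost}(\mathbf X,\mathcal P)\lesssim\operatorname{cost}(\mathbf{GL},\mathcal P)+\|\mathbf E\|_F^2\lesssim\operatorname{cost}(\mathbf{GX},\mathcal P)+\operatorname{opt}(\mathbf X).$$
By Theorem 2, $\operatorname{opt}(\mathbf X)\lesssim\operatorname{opt}(\mathbf{GX})\le\operatorname{cost}(\mathbf{GX},\mathcal P)$. Together with (10), this proves the second case. □
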